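# A Short Proof of the Marginal Value Prediction Market Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Marginal Value Prediction (MVP) Market of Schoenebeck, Yu and Yu, agents pay to receive conditionally i.i.d. signals sooner, with strictly decreasing returns to effort. Their main theorem says that the market has a strict equilibrium that is truthful, timely, and welfare-maximizing among symmetric strategy profiles. We give a short proof from one upper bound on welfare and a known perturbation argument. It needs no binomial identities, no latency densities, and no differentiation under an integral. It also covers randomized effort and joint deviations in effort, timing and report. We take the market to update by Bayes' rule, which is the printed rule for two outcomes and a necessary correction of it for more. Strictness is understood up to deviations that change neither effort nor market belief.

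## 1 Introduction

A forecast is worth more when it arrives early, but speed is expensive. An ordinary prediction market prices speed badly: traders may overspend to be first, or hold information back until it pays more. Schoenebeck, Yu and Yu [9] address both problems with the MVP Market. At every moment, an agent earns the score of the market belief minus the score it would have had without his report. Their main theorem [9, Theorem 5.1] says that this rule supports the best symmetric outcome as an equilibrium.

The original proof treats effort, truthfulness and timing separately. For effort, it expands welfare as a binomial sum, then differentiates and reindexes that sum. It computes an agent's utility as a double integral against the density of his latency, exchanges the integrals, and differentiates again. The two first-order conditions turn out to agree. Two further lemmas exclude false reports and mistimed reports.

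### 1.1 Our Contribution

Can one see that private and social incentives agree without computing both first-order conditions?

We show that one can. Lying, reporting early, reporting late and randomizing effort all fail for one reason. Each yields a belief that could be simulated from what honest agents would know at the same expected cost, and no such belief outscores the posterior. This gives social optimality at once. Equilibrium follows: if a change of effort helped one agent, letting everyone make it with a small probability would beat the optimum. Table 1 compares the two proofs.

**Table 1: The original proof and the present one.**

| | Proof in [9] | This paper |
|---|---|---|
| Truthfulness and timeliness | two lemmas | Lemma 3.2 |
| Randomized effort, joint deviations | not treated explicitly | the same lemma |
| Effort | two first-order conditions, computed and matched | one perturbation (Lemma 3.3) |
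| Regularity used besides concavity | derivative in effort, density in time | continuity in effort |

We keep the model of [9]: finite conditionally i.i.d. signals, a strictly proper scoring rule, a positive integrable time value, and arrival probabilities strictly concave in effort. Three points in the original statement need a precise reading, and Appendix A gives an example for each.

- **Updates.** We use Bayes' rule, as [9] intends. The coordinatewise formula printed there agrees with it for two outcomes. For three outcomes it can leave rewards undefined.
- **Strictness.** A deviation that changes neither effort nor market belief necessarily ties. We prove that every other deviation loses.
- **Optimal effort.** The text of [9] restricts attention to symmetric profiles, while its formula (6) maximizes over all effort vectors. These optima can differ. We prove the theorem for each.

### 1.2 Related Works

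We know of no earlier proof of the theorem besides the one in [9]. The ingredients of ours are known, and our contribution is to show that together they suffice.

One line of work aligns private and social objectives by paying marginal contributions, as in Groves [5] and the "wonderful life utility" of Wolpert and Tumer [10]. Conitzer's pivotal information mechanism [3] applies this idea to scoring rules, without time or effort. Bergemann and Välimäki [1] show that VCG payments induce efficient information acquisition under private values. The analogy with VCG is also discussed in [9], though the proof there does not go through it.

Another line concerns symmetric games of common interest. McLennan [7] shows that an optimal symmetric mixed profile is an equilibrium; see also Piccione and Rubinstein [8]. The perturbation in Lemma 3.3 is this argument, in the form given by Emmons et al. [4]. By itself it yields an equilibrium that may be mixed and need not be strict. Here Lemma 3.2 shows that the optimum is attained by pure, honest play. That lemma combines the value of information [2] with the standard monotone coupling of random subsets. We prove everything we use.

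### 1.3 Outline

Section 2 fixes notation. Section 3 states and proves the theorem. Section 4 obtains the single batch theorem of [9] from the same proof.

## 2 Preliminaries

A principal wants to predict an outcome $Y$ in a finite set $\mathcal Y$ with the help of agents $1,\dots,n$. The prior $p_0\in\Delta_{\mathcal Y}$ has full support, without loss of generality.

### 2.1 Information Structure

The signals $X=(X_1,\dots,X_n)$ take finitely many values and are i.i.d. given $Y$. Let $\ell(x)\in\Delta_{\mathcal Y}$ be the likelihood vector $(\Pr[X_i=x\mid Y=y])_y$, normalized to sum to one. For a set $B$ of agents, write $X_B=(X_j)_{j\in B}$. Bayes' rule gives, with coordinatewise products,

$$\pi_B:=\Pr[Y\mid X_B]\;\propto\;p_0\prod_{j\in B}\ell(X_j).\tag{1}$$

### 2.2 The Mechanism Design Problem

An agent's utility is his expected reward minus his expected effort. A mechanism is ***individually rational*** if no agent has negative utility in any Nash equilibrium.

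As in [9, footnote 3], equilibrium constrains the information sets that are reached. Consider a collection of one agent's information sets that is reached with positive probability, and a change in his play from there on. A profile is a ***perfect Bayesian equilibrium*** if no such change raises his conditional utility. It is ***strict*** if every such change lowers it, unless the change almost surely leaves his effort and the path of the market belief as they were.

### 2.3 Scoring Rules

Fix a ***strictly proper scoring rule*** $S:\Delta_{\mathcal Y}\times\mathcal Y\to\mathbb R$ (see [6]). This means that $\mathbb E_{Y\sim b}[S(q,Y)]$ is maximized at $q=b$ and nowhere else. Taking $b$ to be a point mass shows that $S$ is bounded above.

Suppose that $Z$ is independent of $(X,Y)$, that the set $B$ is determined by $Z$, and that the belief $q$ is determined by $(Z,X_B)$. Given $(Z,X_B)$, the law of $Y$ is $\pi_B$. Applying the definition conditionally gives

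$$\mathbb E[S(q,Y)]\le\mathbb E[S(\pi_B,Y)],\quad\text{with equality only if }q=\pi_B\text{ a.s.}\tag{2}$$

## 3 Sequential Model

Each agent $i$, who may use private coins,

1. invests a hidden effort $c_i\ge0$;
2. learns $X_i$ at a random time $T_i$ with c.d.f. $F_{c_i}$;
3. sends at most one report $b_i\in\Delta_{\mathcal Y}$, at a time $s_i$ of his choice, possibly before $T_i$.

Coins and latencies are independent across agents and independent of $(X,Y)$. Let $Z$ collect all of them, and let $A(t)=\{j:T_j\le t\}$. Agents may react to earlier reports, but nobody can use a signal that has not arrived. So under any profile, the reports sent by time $t$ are determined by $(Z,X_{A(t)})$.

Given a time value function $h$, a path $p(t)$ of market beliefs has value

$$V=\int_0^\infty S(p(t),Y)\,h(t)\,dt.$$

The social welfare of a strategy profile $\sigma$ is $W(\sigma)=\mathbb E[V-\sum_ic_i]$.

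### 3.1 Mechanism and Theorem

> **Mechanism 1: MVP Market [9].** Maintain the market belief and, for each agent $i$, a counterfactual belief:
> $$p(t)\propto p_0\prod_{j:\,s_j\le t}b_j,\qquad \tilde p^i(t)\propto p_0\prod_{j\ne i:\,s_j\le t}b_j.$$
> If a product is identically zero, use $p_0$. Once $Y$ is known, pay agent $i$ the reward $r_i=V-\tilde V^i$, where $\tilde V^i$ is the value of the path $\tilde p^i$.

Call agent $i$ ***honest*** if he reports $\ell(X_i)$ at time $T_i$, whatever the others do. If everyone is honest, then $p(t)=\pi_{A(t)}$ by (1). Let $w(\mathbf c)$ be the welfare of honest play with efforts $\mathbf c=(c_1,\dots,c_n)$. It is a finite, symmetric function of $\mathbf c$.

**Theorem 3.1.** *Assume that $h$ is positive and integrable, and that $c\mapsto F_c(t)$ is continuous and strictly concave on $[0,\infty)$ for every $t>0$. Then Mechanism 1 is individually rational. It has a symmetric strict perfect Bayesian equilibrium that maximizes welfare over all symmetric strategy profiles, including randomized ones, and has these properties:*

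- ***Effort Optimality.*** *The effort vector $\mathbf c^*$ maximizes $w$ over symmetric vectors.*
- ***Truthfulness.*** *Every report performs the Bayesian update on the reporter's signal.*
- ***Timeliness.*** *$s_i=T_i$ for every $i$.*

*The statement also holds with the word "symmetric" deleted throughout.*

The hypothesis $d^2F_c(t)/dc^2<0$ of [9] implies our hypothesis on $F$.

### 3.2 Intuition and Proof

A planner can do no better than to prescribe fixed efforts and honesty. Among honest colleagues, an agent has the planner's objective. So it remains to see that changing one agent's effort cannot improve on the planner's choice.

**Lemma 3.2 (Honesty).** *Every profile $\sigma$ with finite mean efforts $\bar{\mathbf c}$ satisfies $W(\sigma)\le w(\bar{\mathbf c})$. If the efforts are deterministic, equality holds only if, almost surely, $p(t)=\pi_{A(t)}$ for all $t$.*

**Lemma 3.3 (Effort Optimality).** *The function $w$ attains a maximum over symmetric vectors, and a maximum over all vectors. If $\mathbf c^*$ is a maximizer of either kind, then $w(c,\mathbf c^*_{-i})<w(\mathbf c^*)$ for every $i$ and every $c\ne c_i^*$.*

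*Proof of Theorem 3.1.* Take $\mathbf c^*$ from Lemma 3.3, and let $\sigma^*$ be honest play with these efforts. It has the three listed properties by construction. It is socially optimal by Lemma 3.2, since a symmetric profile has symmetric mean efforts and an infinite mean effort gives welfare $-\infty$.

Let agent $i$ alone deviate. The others' reports do not change, so neither does $\tilde V^i$. His utility $\mathbb E[V-c_i]-\mathbb E[\tilde V^i]$ therefore differs from $W$ by a constant. For any pure strategy $\sigma_i$ with effort $c$, the two lemmas give

$$W(\sigma_i,\sigma^*_{-i})\le w(c,\mathbf c^*_{-i})\le w(\mathbf c^*)=W(\sigma^*).$$

Equality requires that $c=c_i^*$ and that the belief path is almost surely unchanged. Averaging over his coins extends this to randomized strategies. A change of play that begins at later information sets is itself such a deviation, and its gain is the conditional gain times the probability of reaching them. Hence $\sigma^*$ is a strict perfect Bayesian equilibrium.

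Finally, zero effort and silence give utility $0$ against any strategies of the others. This proves individual rationality. ∎

*Proof of Lemma 3.2.* Fix $t>0$. The set $A(t)$ contains each agent $j$ independently, with probability $\mathbb E[F_{c_j}(t)]$. By concavity, this is at most $F_{\bar c_j}(t)$. Using fresh independent coins, add missing agents to get a set $B\supseteq A(t)$ that contains each $j$ independently with probability exactly $F_{\bar c_j}(t)$. Include these coins in $Z$. Then $p(t)$ is determined by $(Z,X_B)$, so (2) gives

$$\mathbb E[S(p(t),Y)]\le\mathbb E[S(\pi_B,Y)].$$

The right side is the expected score at time $t$ under honest play with efforts $\bar{\mathbf c}$. Integrating against $h$ and subtracting $\sum_j\bar c_j$ proves the bound.

If the efforts are deterministic, then $B=A(t)$. Since $h>0$, equality forces $p(t)=\pi_{A(t)}$ a.s. for almost every $t$. Both paths are right-continuous, so almost surely they agree for all $t$. ∎

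*Proof of Lemma 3.3.* Under honest play, the expected score at time $t$ is a fixed polynomial in the probabilities $F_{c_j}(t)$. So $w(\mathbf c)+\sum_jc_j$ is bounded, and it is continuous by dominated convergence. Thus $w$ is continuous and tends to $-\infty$ at infinity, and both maxima exist.

Put $w^*=w(\mathbf c^*)$ and $\varphi(c)=w(c,\mathbf c^*_{-i})$. We first show that $\varphi(c)\le w^*$. For an unrestricted maximizer this is immediate. For a symmetric one, let all agents be honest, and let each independently switch to effort $c$ with probability $\varepsilon$. Exactly one agent switches with probability $n\varepsilon+O(\varepsilon^2)$, and several do with probability $O(\varepsilon^2)$. So the welfare is

$$w^*+n\varepsilon\,(\varphi(c)-w^*)+O(\varepsilon^2).$$

The mean efforts are symmetric, so by Lemma 3.2 this is at most $w^*$. Letting $\varepsilon\to0$ gives $\varphi(c)\le w^*$.

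It remains to see that $\varphi$ has only one maximizer. Conditioning on whether $T_i\le t$ gives

$$\varphi(c)=\text{const}+\int_0^\infty F_c(t)\,m(t)\,h(t)\,dt-c,$$

where $m(t)=\mathbb E[S(\pi_{A(t)\cup\{i\}},Y)-S(\pi_{A(t)\setminus\{i\}},Y)]$. This function is bounded, does not depend on $c$, and is nonnegative by (2). If $m=0$ almost everywhere, then $\varphi$ is strictly decreasing. Otherwise $\varphi$ is strictly concave. In both cases its maximizer is unique. ∎

Honesty also remains optimal after an agent's own mistakes. Suppose that the others are honest and that he has not reported before time $s$, whatever effort he chose. For each $t\ge s$, his history at time $s$ is determined by $(Z,X_{A(t)})$, so (2) with $B=A(t)$ holds conditionally on it. Reporting $\ell(X_i)$ at time $\max(s,T_i)$ attains that bound for all such $t$ at once.

## 4 Single Batch Model

In the single batch model, agent $i$ obtains his signal with probability $F(c_i)$, all agents report together, and only the final belief $p$ is scored. The Fair Prediction Market of [9] pays each agent as though his update came last. With Bayesian updates the order is irrelevant, so the payment is $S(p,Y)-S(\tilde p^i,Y)$.

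**Corollary 4.1** ([9, Theorem 4.2])**.** *If $F$ is continuous and strictly concave on $[0,\infty)$, then the conclusions of Theorem 3.1, apart from timeliness, hold for the Fair Prediction Market with Bayesian updates.*

*Proof.* Set $T_i=1$ if agent $i$ obtains his signal and $T_i=\infty$ otherwise. Repeat the proofs of Section 3.2 with $h(t)\,dt$ replaced by a unit mass at $t=1$. They never use that $T_i$ is finite, and the belief path is now the single belief $p(1)$. ∎

## References

[1] D. Bergemann and J. Välimäki. Information acquisition and efficient mechanism design. *Econometrica* 70(3), 2002.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24(2), 1953.

[3] V. Conitzer. Prediction markets, mechanism design, and cooperative game theory. *UAI*, 2009. arXiv:1205.2654.

[4] S. Emmons, C. Oesterheld, A. Critch, V. Conitzer and S. Russell. For learning in symmetric teams, local optima are global Nash equilibria. *ICML*, 2022. arXiv:2207.03470.

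[5] T. Groves. Incentives in teams. *Econometrica* 41(4), 1973.

[6] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102(477), 2007.

[7] A. McLennan. Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. *American Political Science Review* 92(2), 1998.

[8] M. Piccione and A. Rubinstein. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20(1), 1997.

[9] G. Schoenebeck, C. Yu and F.-Y. Yu. Timely information from prediction markets. *AAMAS*, 2021. arXiv:2011.03645.

[10] D. H. Wolpert and K. Tumer. Optimal payoff functions for members of collectives. *Advances in Complex Systems* 4, 2001.

## Appendix A: Reading the Original Statement

This appendix justifies the three readings in Section 1.1. The proofs above do not depend on it.

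**Updates.** Formula (3) of [9] multiplies the odds of each outcome $y<d=|\mathcal Y|$ by $b_y/(1-b_y)$ and gives the remaining mass to outcome $d$. For $d=2$ this is Mechanism 1 with the report $(b_1,1-b_1)$.

For $d=3$, take a uniform prior and two signal values $x,x'$, with $\Pr[x\mid Y=y]=\frac15,\frac15,\frac45$ for $y=1,2,3$. Bayesian updates on $x$ and then $x'$ move the belief to $(\frac16,\frac16,\frac23)$ and back to uniform. So the second report must multiply the odds of outcomes 1 and 2 by $\frac52$. Applied to the prior alone, it gives the counterfactual belief $(\frac59,\frac59,-\frac19)$, where $S$ is undefined. We therefore use the product form of Bayes' rule, which is also the form in the proof of [9, Proposition 2.3].

**Strictness.** With noiseless signals, an agent who finds the market already certain earns $0$ whether he reports honestly or stays silent. So the hypotheses of [9] cannot make every change of action costly.

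Such ties disappear when every $\ell(x)$ has positive entries and is not uniform. In that case we can divide the belief path by the prior and by the others' honest reports. An unchanged path then forces $s_i=T_i$ and $b_i=\ell(X_i)$. So Theorem 3.1 gives a strict loss for every deviation that changes an action with positive probability.

**Optimal effort.** Let $n=2$, let $X_1=X_2=Y$ be a fair bit, and let $F_c(t)=1-e^{-t-(1+c)^2}$ for $t\ge0$. Then $d^2F_c(t)/dc^2<0$, and

$$w(c_1,c_2)=\text{const}-Ke^{-(1+c_1)^2-(1+c_2)^2}-c_1-c_2,$$

where $K>0$ scales with $h$. For every $c>0$, the vector $(2c,0)$ beats $(c,c)$. For $K>e^2/2$, the vector $(0,0)$ is not optimal either. So symmetry and unrestricted optimality cannot in general hold together, and Theorem 3.1 provides an equilibrium for each requirement.
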